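# ON POINTBASED FORMULAS FOR THE SUBDIFFERENTIAL OF A SUPREMUM OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

### 1. Introduction.

Let $X$ be a Euclidean space of finite dimension $n$, with inner product $\langle x,y\rangle$, norm $|x|$ and origin $o$. Let $\Gamma$ be the set of lower semi-continuous convex functions $f:X\to\,]-\infty,+\infty]$ with $f(o)=0$. All differentiation takes place at $o$, and we drop this point from the notation. Thus, for $\varepsilon\ge 0$ the *$\varepsilon$-subdifferential* of $f$ is

$$\partial_\varepsilon f=\{y\in X\mid \forall x\in X:\ \langle x,y\rangle\le f(x)+\varepsilon\},$$

the *subdifferential* is $\partial f=\partial_0 f$, and the *directional derivative* is $f'(x)=\inf_{t>0}f(tx)/t$. We write $f_1\vee f_2$ for the pointwise supremum of two functions.

By a theorem of M. Valadier [12], $\partial(f_1\vee f_2)$ is the convex hull of $\partial f_1\cup\partial f_2$ when both functions are continuous at $o$. A. Brøndsted [1] showed, by an example on the line, that in general these two sets do not even determine $\partial(f_1\vee f_2)$. He proved instead that for all $f_1,f_2\in\Gamma$,

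$$\partial(f_1\vee f_2)=\bigcap_{\varepsilon>0}\operatorname{clconv}(\partial_\varepsilon f_1\cup\partial_\varepsilon f_2).\tag{1}$$

In (1) the functions are combined first, and the limit is taken afterwards. The same is true of the formulas for sums due to J.-B. Hiriart-Urruty and R. R. Phelps [5] and to L. Thibault [11], and of the extensions of (1) to infinite families, see [4] and, most recently, [2]. The sum rule of M. S. Scott [10] contains no limit, but it first restricts both functions to a flat which depends on their two domains jointly.

We ask whether the order can be reversed. The example in [1] disposes only of the ordinary subdifferential. One might add to it the normal cone of the domain, further limits of approximate or nearby subgradients, and objects of higher order, in the hope that such closed sets, formed for each function separately, will eventually suffice. Data of this kind are called pointbased in variational analysis, cf. [8]. (The directional derivative does suffice, but its epigraph need not be closed. The lemma in [1] treats the case where it is.)

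To make the question precise, write $f\sim g$ if $f=g$ on a neighbourhood of $o$ and also $\partial_\varepsilon f=\partial_\varepsilon g$ for all small $\varepsilon>0$. Call a map on a subset of $\Gamma$ *local* if it is constant on $\sim$-classes. We give $\Gamma$ the $\sigma$-algebra generated by the functions $f\mapsto\min_Q f$, where $Q$ is compact and non-empty; this is the Borel structure of epi-convergence. Subsets of $\Gamma$ carry the induced structure. For $\mathcal C_1,\mathcal C_2\subseteq\Gamma$, a *pointbased rule* for $(\mathcal C_1,\mathcal C_2)$ is a pair of local Borel maps $D_i$ from $\mathcal C_i$ into a standard Borel space, such that $\partial(f_1\vee f_2)$ is a function of $(D_1f_1,D_2f_2)$. Nothing is required of this function. The value $D_if$ may, for instance, be a whole sequence of closed subsets of Euclidean spaces.

Our first theorem states that $(\Gamma,\Gamma)$ has a pointbased rule if and only if $n\le2$. For $n\ge3$, no local Borel map can even tell the case $\partial(f_1\vee f_2)=\emptyset$ from the case $\partial(f_1\vee f_2)=X$. The theorem also identifies what is needed instead. Formula (1) uses the sequences $(\partial_{1/k}f_i)_k$ up to a change of finitely many terms. We show that for $n\ge3$ the data of any local Borel rule are at least as complicated as this, in the sense of Borel reducibility. In that sense (1) is best possible.

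Our second theorem concerns qualification conditions. For a closed convex cone $\Lambda$, let $\Gamma(\Lambda)$ consist of the $f\in\Gamma$ whose effective domain has tangent cone $\Lambda$ at $o$, i.e. $\operatorname{cl}\operatorname{dom}f'=\Lambda$. We prove that $(\Gamma(\Lambda_1),\Gamma(\Lambda_2))$ has a pointbased rule exactly when the relative interiors of the cones meet, or the intersection of their relative boundaries lies in countably many planes. The first alternative is the classical relative interior condition on the domains [9]. So, apart from the thin contact allowed by the second, that condition is necessary for any pointbased rule to exist. In section 3 we show that in dimension three, measurability can be replaced by a natural invariance assumption.

The closest earlier negative result known to us is the example in [1], which concerns the single map $f\mapsto\partial f$. Excluding Borel invariants by a zero-one law is a standard device, and the relation $E_1$ below was studied by A. S. Kechris and A. Louveau [7]. The splitting argument in Lemma 5 follows the usual proof of the open colouring theorem for Polish spaces, see [3]. Elementary facts from [6] and [9] are used freely.

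### 2. Main results.

We denote by $\psi_K$ the indicator function of $K$, by ri and rb the relative interior and boundary, and by $\Lambda^\circ$ the cone of vectors $u$ with $\langle x,u\rangle\le0$ for all $x\in\Lambda$. We put $\operatorname{cone}K=\bigcup_{t>0}tK$.

Let $\Omega=(2^{\mathbb N})^{\mathbb N}$, a space homeomorphic to the Cantor set. For $\omega,\theta\in\Omega$, the relation $\omega\,E_1\,\theta$ means that $\omega_j=\theta_j$ for all large $j$. Let $E$ be an equivalence relation on a standard Borel space $S$. One writes $E_1\le_B E$ if there is a Borel map $\varphi:\Omega\to S$ such that $\omega\,E_1\,\theta$ is equivalent to $\varphi(\omega)\,E\,\varphi(\theta)$.

By an *$E$-rule* for $(\mathcal C_1,\mathcal C_2)$ we mean a pair of Borel maps $D_i:\mathcal C_i\to S$ such that $f\sim g$ implies $D_if\,E\,D_ig$, and such that $\partial(f_1\vee f_2)$ depends only on the $E$-classes of $D_1f_1$ and $D_2f_2$. Pointbased rules are the case where $E$ is equality.

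We begin with three observations. Firstly, since $f(tx)/t$ is non-decreasing in $t$, we have $y\notin\partial(f_1\vee f_2)$ if and only if some $x$ satisfies

$$f_1'(x)<\langle x,y\rangle\quad\text{and}\quad f_2'(x)<\langle x,y\rangle.\tag{2}$$

Secondly, for $f,g\in\Gamma$,

$$f=g\ \text{ near } o\quad\Longrightarrow\quad f+|\cdot|^2\ \sim\ g+|\cdot|^2.\tag{3}$$

In fact, $y\in\partial_\varepsilon(f+|\cdot|^2)$ means that $\langle e,y\rangle\le f(te)/t+t+\varepsilon/t$ for all unit vectors $e$ and all $t>0$. The right side is non-decreasing for $t\ge\varepsilon^{1/2}$, so only the values of $f$ on the ball of radius $\varepsilon^{1/2}$ matter.

Thirdly, a Borel map from $\Omega$ into a standard Borel space which is constant on $E_1$-classes takes the same value at two inequivalent points. For by Kolmogorov's zero-one law it is almost everywhere constant for the coin-tossing measure, while each class is a null set. Hence $E_1\le_B E$ never holds when $E$ is equality.

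The first two lemmas supply the rules which do exist.

LEMMA 1. *If $E_1\le_B E$, then $(\Gamma,\Gamma)$ has an $E$-rule.*

PROOF. By composition, it is enough to treat $E=E_1$. Enumerate as $Q_1,Q_2,\dots$ the closed balls with rational centres and positive rational radii. A closed set is determined by the set of indices $i$ for which it meets $Q_i$, and this is a point of $2^{\mathbb N}$. Let $Df\in\Omega$ be the sequence of these codes for the sets $\partial_{1/k}f$. Clearly $f\sim g$ implies $Df\,E_1\,Dg$. The sets intersected in (1) decrease as $\varepsilon\downarrow0$, so the $E_1$-classes of $Df_1$ and $Df_2$ determine $\partial(f_1\vee f_2)$.

To see that $D$ is Borel, put $m_j(f)=\min_{Q_j}f$. Then $y\in\partial_\varepsilon f$ if and only if

$$\forall j:\ \min_{x\in Q_j}\langle x,y\rangle\le m_j(f)+\varepsilon.$$

These inequalities define a compact set of pairs $((m_j),y)$ in $[-\infty,+\infty]^{\mathbb N}\times Q_i$. The set $\partial_\varepsilon f$ meets $Q_i$ precisely when $(m_j(f))$ lies in its projection, which is compact.

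LEMMA 2. *For each non-empty compact set $Q$, the function $f\mapsto\inf_Qf'$ is Borel on $\Gamma$. For each subspace $P$ of dimension at most two, there are countably many Borel functions $\Gamma\to[-\infty,+\infty]$ which depend only on $f'$ and together determine $f'$ on $P$.*

PROOF. The first statement follows from $\inf_Qf'=\inf_{k\in\mathbb N}k\min_{Q/k}f$.

For the second, there are four segments, possibly degenerate, such that every non-zero vector in $P$ is a positive multiple of a point on one of them. So by homogeneity it suffices to determine $f'$ on a segment, parametrized affinely by $q:[0,1]\to X$. For rational $r$, the set

$$I=\{s\in[0,1]\mid f'(q(s))<r\}$$

is an interval, and these intervals determine $f'\circ q$. Each is described by $\inf I$, $\sup I$, and two digits telling whether these belong to $I$.

Now $I$ is the increasing union of the compact sets $I_k=\{s\mid kf(q(s)/k)\le r-1/k\}$. Put $a_k=\inf I_k$, with $\inf\emptyset=+\infty$. For $c\in[0,1]$ we have $a_k\le c$ if and only if $k\min_{q([0,c])/k}f\le r-1/k$. So $a_k$ is Borel in $f$. Moreover $\inf I=\lim a_k$, and $\inf I\in I$ if and only if $\inf I=a_k<+\infty$ for some $k$. The other end point is treated in the same way.

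We turn to the construction behind the lower bounds. A *Cantor system* in a closed convex cone $\Lambda$ is a continuous map $\theta\mapsto(d_\theta,u_\theta)$ of $\Omega$ into $\Lambda\times\Lambda^\circ$ such that $|d_\theta|=1$ and

$$\langle d_\phi,u_\theta\rangle=0\iff\phi=\theta.$$

We denote by $R_\theta$ the closed ray from $o$ through $d_\theta$.

For an example, let $e,e_1,e_2$ be orthonormal, let $\delta>0$, and take the *circular cone*

$$\{te+ae_1+be_2\mid (a^2+b^2)^{1/2}\le\delta t\}.\tag{4}$$

Embed $\Omega$ in $[0,\pi]$. At the point $s$, let $d$ be the unit vector along $e+\delta(e_1\cos s+e_2\sin s)$, and let $u=-\delta e+e_1\cos s+e_2\sin s$. This is a Cantor system.

LEMMA 3. *Let $(d_\theta,u_\theta)$ be a Cantor system in $\Lambda$. Then there are closed convex sets $K_\omega$, $\omega\in\Omega$, with $o\in K_\omega\subseteq\Lambda$, such that:*

(i) *the set $\{(\omega,x)\mid x\in K_\omega\}$ is closed;*

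(ii) *if $\omega\,E_1\,\omega'$, then $K_\omega$ and $K_{\omega'}$ coincide near $o$;*

(iii) *$K_\omega\cap R_\theta\ne\{o\}$ if and only if $\theta\,E_1\,\omega$;*

(iv) *$\operatorname{ri}\Lambda\subseteq\operatorname{cone}K_\omega$.*

PROOF. For $k\in\mathbb N$ put

$$F_k(\omega)=\{\phi\in\Omega\mid \forall j>k:\ \phi_j=\omega_j\},\qquad \rho_k(\theta,\omega)=\min_{\phi\in F_k(\omega)}|\langle d_\phi,u_\theta\rangle|.$$

The minimum is taken over the first $k$ coordinates of $\phi$, which range over a fixed compact space. So $\rho_k$ is continuous. It vanishes exactly when $\theta\in F_k(\omega)$, and it is at most $b=\max_\theta|u_\theta|$. Let $K_\omega$ be the set of $x\in\Lambda$ such that

$$\rho_k(\theta,\omega)\,(k|x|-1)+k^2\langle x,u_\theta\rangle\le0\tag{5}$$

for all $k\in\mathbb N$ and all $\theta\in\Omega$. This is a closed convex set containing $o$, and (i) is clear. Note that if $x\in\Lambda$ and $|x|\le1/m$, then (5) holds automatically for $k\le m$.

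If $\omega_j=\omega'_j$ for $j>m$, then $\rho_k(\cdot,\omega)=\rho_k(\cdot,\omega')$ for $k\ge m$. Hence $K_\omega$ and $K_{\omega'}$ coincide in the ball of radius $1/m$, which is (ii).

Suppose that $\theta$ is not equivalent to $\omega$. Then $\rho_k(\theta,\omega)>0$ for all $k$. If $t\ge0$ and $td_\theta\in K_\omega$, then (5) gives $kt\le1$ for all $k$, whence $t=0$. Suppose, on the other hand, that $\phi\in F_m(\omega)$. For $k\ge m$ and any $\theta$ we then have $\langle d_\phi,u_\theta\rangle\le-\rho_k(\theta,\omega)$. So at $x=td_\phi$, $t\ge0$, the left side of (5) is at most

$$\rho_k(\theta,\omega)\,(kt-1-k^2t)\le0.$$

Therefore $d_\phi/m\in K_\omega$, and (iii) is proved.

Finally, let $x\in\operatorname{ri}\Lambda$. Each $u_\theta$ is non-positive and not identically zero on $\Lambda$, so $\langle x,u_\theta\rangle<0$. By compactness there is $c>0$ with $\langle x,u_\theta\rangle\le-c$ for all $\theta$. At $tx$, the left side of (5) is at most $t(bk|x|-ck^2)$, which is non-positive for $k\ge b|x|/c$. For the finitely many other $k$, (5) holds when $t>0$ is small. This proves (iv).

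We can now prove the first main result.

THEOREM 1. *If $n\le2$, then $(\Gamma,\Gamma)$ has a pointbased rule. If $n\ge3$, then $(\Gamma,\Gamma)$ has an $E$-rule if and only if $E_1\le_B E$. Moreover, if $n\ge3$ and $D$ is any local Borel map of $\Gamma$ into a standard Borel space, then there are $f,\tilde f,g\in\Gamma$ with*

$$Df=D\tilde f,\qquad \partial(f\vee g)=\emptyset,\qquad \partial(\tilde f\vee g)=X.$$

PROOF. For $n\le2$, apply Lemma 2 with $P=X$, and use (2).

Let $n\ge3$, and apply Lemma 3 to a circular cone (4). Put $h(x)=-\langle x,e\rangle^{1/2}$ where $\langle x,e\rangle\ge0$, and $h(x)=+\infty$ elsewhere. Define functions in $\Gamma$ by

$$f_\omega=\psi_{K_\omega}+h+|\cdot|^2,\qquad g_\theta=\psi_{R_\theta}+h.$$

By (i), $f_\omega(x)$ is lower semi-continuous in $(\omega,x)$. So $\min_Qf_\omega$ is lower semi-continuous in $\omega$ for compact $Q$, and the map $\omega\mapsto f_\omega$ is Borel. By (ii) and (3), $\omega\,E_1\,\omega'$ implies $f_\omega\sim f_{\omega'}$. Furthermore,

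$$f_\omega\vee g_\theta=\psi_{K_\omega\cap R_\theta}+h+|\cdot|^2.$$

If $\theta\,E_1\,\omega$, then by (iii) the derivative of this function in the direction $d_\theta$ is $-\infty$. Otherwise the function equals $\psi_{\{o\}}$. Thus

$$\partial(f_\omega\vee g_\theta)=\emptyset\ \text{ if }\ \theta\,E_1\,\omega,\qquad \partial(f_\omega\vee g_\theta)=X\ \text{ otherwise}.\tag{6}$$

Let $(D_1,D_2)$ be an $E$-rule. The Borel map $\omega\mapsto D_1f_\omega$ sends $E_1$-equivalent points to $E$-equivalent points. Conversely, if $D_1f_\omega\,E\,D_1f_{\omega'}$, then

$$\partial(f_{\omega'}\vee g_\omega)=\partial(f_\omega\vee g_\omega)=\emptyset,$$

and (6) gives $\omega\,E_1\,\omega'$. Hence $E_1\le_B E$. The opposite implication is Lemma 1.

If $D$ is local and Borel, our third observation yields inequivalent $\omega,\omega'$ with $Df_\omega=Df_{\omega'}$. By (6), we may take $f=f_\omega$, $\tilde f=f_{\omega'}$ and $g=g_\omega$.

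When both tangent cones are prescribed, two further tools are needed. For a closed convex cone $\Lambda$, let $U(\Lambda)$ be the compact set of unit vectors in $\Lambda^\circ\cap\operatorname{span}\Lambda$. Each $u\in U(\Lambda)$ is negative on $\operatorname{ri}\Lambda$, and each point of $\operatorname{rb}\Lambda$ is orthogonal to some $u\in U(\Lambda)$.

LEMMA 4. *Let $u\in U(\Lambda)$. For a closed convex set $K$ with $o\in K\subseteq\Lambda\cap u^\perp$, put*

$$\hat K=\{x\in\Lambda\mid \operatorname{dist}(x,K)^2+\langle x,u\rangle\le0\}.$$

*Then $\hat K$ is closed and convex, $\hat K\cap u^\perp=K$, and $\operatorname{ri}\Lambda\subseteq\operatorname{cone}\hat K$. If a family $(K_\omega)$ of such sets satisfies* (i) *and* (ii)*, then so does $(\hat K_\omega)$.*

PROOF. Closedness, convexity and the equality $\hat K\cap u^\perp=K$ are immediate. For $x\in\operatorname{ri}\Lambda$ we have $\langle x,u\rangle<0$ and $\operatorname{dist}(tx,K)^2\le t^2|x|^2$. So $tx\in\hat K$ for small $t>0$.

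The point of $K$ nearest to $x$ has norm at most $|x|$. Hence the part of $\hat K$ in a closed ball around $o$ depends only on the part of $K$ in that ball, and (ii) is preserved. The same bound, together with (i), shows that $\operatorname{dist}(x,K_\omega)$ is lower semi-continuous in $(\omega,x)$. So (i) is preserved.

LEMMA 5. *Let $B\subseteq\operatorname{rb}\Lambda$ be a closed cone, not necessarily convex, with $B\neq\{o\}$. Suppose that $B$ cannot be covered by countably many hyperplanes $u^\perp$, $u\in U(\Lambda)$. Then there is a Cantor system in $\Lambda$ with all $d_\theta$ in $B$.*

PROOF. Let $Z$ be the compact set of pairs $(d,u)\in B\times U(\Lambda)$ with $|d|=1$ and $\langle d,u\rangle=0$. Call a subset of $Z$ *small* if the first components of its members lie in countably many hyperplanes $v^\perp$, $v\in U(\Lambda)$, and *large* otherwise. By assumption $Z$ is large. The union of all small relatively open subsets of $Z$ is small, by second countability. Its complement $Z_0$ is therefore a non-empty compact set, and every non-empty relatively open subset of $Z_0$ is large.

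Call $(d,u)$ and $(d',u')$ *separated* if $\langle d,u'\rangle<0$ and $\langle d',u\rangle<0$. This is an open condition. We claim that every large set $W$ contains two separated points. Since $W$ is large, we can successively choose $(d_j,u_j)\in W$, $0\le j\le n+1$, with $\langle d_j,u_i\rangle<0$ for $i<j$. If no two of these were separated, we would have $\langle d_j,u_i\rangle=0$ for $i\ge j$. The square matrix

$$\big(\langle d_j,u_i\rangle\big),\qquad 1\le j\le n+1,\quad 0\le i\le n,$$

would then be triangular with non-zero diagonal. Its rank would be $n+1$, which is impossible.

Using the claim, choose non-empty relatively open sets $V_s\subseteq Z_0$, indexed by the finite binary sequences $s$, as follows. The closures of $V_{s0}$ and $V_{s1}$ lie in $V_s$. Every point of $V_{s0}$ is separated from every point of $V_{s1}$. The diameter of $V_s$ is at most $1/l$ when $s$ has length $l\ge1$. Intersecting along branches, we obtain a continuous map of $2^{\mathbb N}$ into $Z$ under which distinct points have separated images. Compose it with a homeomorphism of $\Omega$ onto $2^{\mathbb N}$.

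THEOREM 2. *Let $\Lambda_1$ and $\Lambda_2$ be closed convex cones in $X$, and consider the conditions*

(a) *$\operatorname{ri}\Lambda_1\cap\operatorname{ri}\Lambda_2\ne\emptyset$;*

(b) *$\operatorname{rb}\Lambda_1\cap\operatorname{rb}\Lambda_2$ lies in a countable union of subspaces of dimension at most two.*

*If* (a) *or* (b) *holds, then $(\Gamma(\Lambda_1),\Gamma(\Lambda_2))$ has a pointbased rule. If neither holds, then it has an $E$-rule if and only if $E_1\le_B E$; in particular, it has no pointbased rule.*

PROOF. Put $M=\Lambda_1\cap\Lambda_2$ and $B=\operatorname{rb}\Lambda_1\cap\operatorname{rb}\Lambda_2$.

Assume first that (a) or (b) holds. Let $\mathcal Q_i$ be a countable family of closed balls of $\operatorname{span}\Lambda_i$, such that each point of this subspace is relatively interior to arbitrarily small members. Let $Df$ list the numbers $\inf_Qf'$ for $Q\in\mathcal Q_1\cup\mathcal Q_2$. In case (b), let it also list the numbers given by Lemma 2 for each of the covering subspaces. Then $D$ is local and Borel.

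Let $f_i\in\Gamma(\Lambda_i)$ and $y\in X$, and call $x$ a *witness* if it satisfies (2). We must show that $Df_1$ and $Df_2$ decide whether a witness exists. Every witness lies in $M$, hence in $\operatorname{ri}\Lambda_1$, in $\operatorname{ri}\Lambda_2$ or in $B$.

The set $\operatorname{ri}\Lambda_1$ is the relative interior of $\operatorname{dom}f_1'$. So on this set $f_1'$ is either finite and continuous or identically $-\infty$. It follows that $Df_1$ determines $f_1'$ there. It also follows that $\operatorname{ri}\Lambda_1$ contains a witness if and only if some $Q\in\mathcal Q_1$ with $Q\subseteq\operatorname{ri}\Lambda_1$ satisfies

$$\max\Big(\sup_Qf_1',\ \inf_Qf_2'\Big)<\min_{x\in Q}\langle x,y\rangle.\tag{7}$$

Thus $Df_1$ and $Df_2$ decide whether there is a witness in $\operatorname{ri}\Lambda_1$, and likewise in $\operatorname{ri}\Lambda_2$. In case (b) they also determine $f_1'$ and $f_2'$ on $B$, and we are done. In case (a), take $z\in\operatorname{ri}\Lambda_1\cap\operatorname{ri}\Lambda_2$, so that $f_i'(z)<+\infty$ for $i=1,2$. If $x$ is a witness, then by convexity and homogeneity so is $x+tz$ for small $t>0$. This point lies in $\operatorname{ri}\Lambda_1$, so $B$ need not be examined.

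Assume now that (a) and (b) both fail. By Lemma 1, we need only show that the existence of an $E$-rule implies $E_1\le_B E$.

If $M$ contained a point of $\operatorname{ri}\Lambda_1$ and a point of $\operatorname{ri}\Lambda_2$, their sum would lie in both. So we may assume that $M\subseteq\operatorname{rb}\Lambda_2$, whence $B=M\cap\operatorname{rb}\Lambda_1$. Choose $v\in U(\Lambda_2)$ orthogonal to a point of $\operatorname{ri}M$. Being non-positive on $M$, the vector $v$ is then orthogonal to all of $M$.

We claim that there are unit vectors $d_\theta\in M$ and closed convex sets $L_\omega$, with $o\in L_\omega\subseteq\Lambda_1$, which satisfy (i)–(iv) for $\Lambda=\Lambda_1$. There are two cases.

Suppose that $\dim(M\cap u^\perp)\ge3$ for some $u\in U(\Lambda_1)$. Then the convex cone $M\cap u^\perp$ contains a circular cone (4). Apply Lemma 3 to this circular cone, and let $L_\omega=\hat K_\omega$ be given by Lemma 4 for $\Lambda_1$ and $u$. That lemma gives (i), (ii) and (iv). It also gives (iii), since $R_\theta\subseteq u^\perp$.

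Suppose instead that $\dim(M\cap u^\perp)\le2$ for all $u\in U(\Lambda_1)$. Since (b) fails, $B$ cannot be covered by countably many of the hyperplanes $u^\perp$. Lemma 5 yields a Cantor system in $\Lambda_1$ with $d_\theta\in B\subseteq M$, and Lemma 3 yields the sets $L_\omega$. The claim is proved.

The rays $R_\theta$ lie in $\Lambda_2\cap v^\perp$. Form $\hat R_\theta$ by Lemma 4 for $\Lambda_2$ and $v$, and put

$$f_\omega=\psi_{L_\omega}+|\cdot|^2,\qquad g_\theta=\psi_{\hat R_\theta}.$$

By (iv) and Lemma 4, $f_\omega\in\Gamma(\Lambda_1)$ and $g_\theta\in\Gamma(\Lambda_2)$. As before, $\omega\mapsto f_\omega$ is Borel, and $\omega\,E_1\,\omega'$ implies $f_\omega\sim f_{\omega'}$. Since $L_\omega\cap\hat R_\theta\subseteq M\subseteq v^\perp$, we have $L_\omega\cap\hat R_\theta=L_\omega\cap R_\theta$. So by (iii), $\partial(f_\omega\vee g_\theta)$ is the half-space $\{y\mid\langle d_\theta,y\rangle\le0\}$ if $\theta\,E_1\,\omega$, and is $X$ otherwise.

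Let $(D_1,D_2)$ be an $E$-rule. If $D_1f_\omega\,E\,D_1f_{\omega'}$, then $\partial(f_{\omega'}\vee g_\omega)=\partial(f_\omega\vee g_\omega)\ne X$, whence $\omega\,E_1\,\omega'$. The converse holds by the definition of an $E$-rule. Thus $\omega\mapsto D_1f_\omega$ shows that $E_1\le_B E$.

### 3. Remarks.

For $n\le3$, one of (a) and (b) always holds, since the proof shows that $M$ lies in a hyperplane when (a) fails. So the obstruction in dimension three requires the tangent cone of one of the functions to vary. For $n\ge4$, two opposite half-spaces violate both conditions.

Kechris and Louveau [7] proved that $E_1\le_B E$ fails whenever $E$ is the orbit equivalence relation of a Borel action of a Polish group. In the negative cases of the theorems it is therefore of no help to let $D_if$ be defined only up to such an action. This excludes, for example, sequences of closed sets up to rearrangement, and countable structures up to isomorphism.

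Some regularity of $D$ has to be assumed, since by the axiom of choice the $\sim$-classes can be labelled by real numbers. Measurability can, however, be traded for rotation invariance. Let $X=\mathbb C\times\mathbb R$, and for $\zeta$ in the circle group $\mathbb T$ put $(\zeta f)(z,t)=f(\bar\zeta z,t)$. Let $\mathbb T$ act continuously on a metrizable space $Y$.

*Suppose that $D$ is local, that each $Df$ is a subset of $Y$ which is both $F_\sigma$ and $G_\delta$ (for instance, closed), and that $D(\zeta f)=\zeta Df$. Then the last conclusion of Theorem 1 holds for $D$.*

To prove this, let $\Pi_k$ be the convex hull of the $2^k$-th roots of unity, and put

$$K=\{(z,t)\mid |z|\le t,\ \ \forall k\ge2:\ 5^k\operatorname{dist}(z,t\Pi_k)\le1\}.$$

This set is closed and convex. Let $f(z,t)=|z|^2+t^2-t^{1/2}$ on $K$, and $f=+\infty$ elsewhere. The $k$-th constraint is void for $|z|\le5^{-k}$, and it is invariant under the $2^m$-th roots of unity when $k\ge m$. By (3), $\zeta f\sim f$ for all $\zeta$ in the dense subgroup of dyadic roots of unity, so $Df$ is invariant under this subgroup.

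For $w\in Y$, the set $\{\zeta\mid\zeta w\in Df\}$ and its complement are thus $G_\delta$ subsets of $\mathbb T$, each of them empty or dense. By Baire's theorem one of them is empty. Hence $D(\zeta f)=Df$ for every $\zeta\in\mathbb T$.

Now $K$ contains the ray $R$ through $(1,1)$. On the other hand, with $\eta=2\pi2^{-k}$,

$$\operatorname{dist}(e^{2\pi i/3},\Pi_k)\ge\cos(\eta/6)-\cos(\eta/2),$$

which is of order $4^{-k}$. So $K$ meets the ray through $(e^{2\pi i/3},1)$ only at $o$. Take $\tilde f=e^{-2\pi i/3}f$ (the rotated function), and let $g=-t^{1/2}$ on $R$ and $g=+\infty$ elsewhere. Then $\partial(f\vee g)=\emptyset$ and $\partial(\tilde f\vee g)=X$, as desired.

The Borel class in this statement cannot be raised. The set $\{(x,r)\mid f'(x)<r\}$ is $F_\sigma$, is local, commutes with rotations, and suffices by (2). Its complement is a $G_\delta$ set with the same properties.

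The two properties of the subdifferential from which [1] starts are closedness and monotonicity. If both are kept, then even the plane is too large. Let $n=2$, let each $Df$ be a closed subset of a fixed second countable space, and suppose that $Df\subseteq Dg$ whenever $f\le g$ near $o$. For $0<\beta<\pi/2$, let $\Sigma_\beta$ be the closed sector between the rays at angles $0$ and $\beta$. Let $u_\beta$ be its outer unit normal along the second ray, and put

$$C_\beta=\{x\in\Sigma_\beta\mid |x|^2+\langle x,u_\beta\rangle\le0\}.$$

For $\alpha<\beta$ we have $\Sigma_\alpha\subseteq C_\beta\subseteq\Sigma_\beta$ near $o$, whence

$$D\psi_{\Sigma_\beta}\subseteq D\psi_{C_\beta}\subseteq D\psi_{\Sigma_\alpha}.$$

If the first inclusion were always strict, we could choose for each $\beta$ a member of a countable base which meets $D\psi_{C_\beta}$ but not $D\psi_{\Sigma_\beta}$. By the second inclusion these uncountably many sets would be distinct, which is absurd. So $D\psi_{\Sigma_\beta}=D\psi_{C_\beta}$ for some $\beta$. Yet the suprema of these two functions with the indicator function of the ray at angle $\beta$ have different subdifferentials, namely a half-plane and $X$.

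Both theorems remain true with $f_1+f_2$ in place of $f_1\vee f_2$, and the examples are the same. In Lemma 1, replace (1) by the formula $\partial(f_1+f_2)=\bigcap_{\varepsilon>0}\operatorname{cl}(\partial_\varepsilon f_1+\partial_\varepsilon f_2)$ of [5]. A witness is then a point of $\operatorname{dom}f_1'\cap\operatorname{dom}f_2'$ with $f_1'(x)+f_2'(x)<\langle x,y\rangle$. In (7) one requires $\inf_Qf_2'<+\infty$ and replaces the maximum by a sum.

Finally, the examples in Theorem 1 live on a three-dimensional subspace. Extended by $+\infty$, they are lower semi-continuous on any space of dimension at least three in a dual pair, which is the setting of [1]. They exclude there every local $D$ whose restriction to the functions living on that subspace is Borel. We make no claim about Theorem 2 in infinite dimensions.
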